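\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\Cut}{\textbf{Cut}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Learning Contractive Mean-Field Games without Action Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of learning a stationary equilibrium of a general mean-field game (GMFG) from contraction alone. The guarantee of Guo, Hu, Xu and Zhang requires a prescribed selection of optimal policies to be contractive, and it depends on the smallest action gap over a net of populations. Later guarantees under contraction use a known regularizer or strong concavity. We assume only that \emph{some} selection of optimal or nearly optimal policies, unknown to the learner, is contractive. An equilibrium of accuracy $\epsilon$ can then be learned with $(|\cS|\ln|\cA|)^{O(\ln(1/\epsilon))}$ calls to a single-agent algorithm, whatever the action gaps. If players interact only through states, the base drops to $\ln|\cS|$. Lower bounds show that both exponents have the optimal order, and the first has the optimal leading constant. In particular, no polynomial bound exists. In the original setting of Guo et al., one single-agent call and $O(\ln(1/\epsilon))$ further samples suffice.
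\end{abstract}

\section{Introduction}

\paragraph{Motivating example.}
Many firms choose production levels from a fine grid. Each firm has an ideal level, which responds mildly to the behavior of the market. If all firms repeatedly moved to their ideal levels, the market would settle quickly. A firm, however, observes only noisy profits, and levels far from the ideal one may be almost as profitable. It can learn which actions are good without learning which of them stabilize the market. Is the mere existence of a stabilizing response enough to learn an equilibrium, and at what cost?

\paragraph{Our work.}
Guo, Hu, Xu and Zhang \cite{GHXZ} construct equilibria from a selection $\Gamma_1$ of optimal policies and a population update $\Gamma_2$, under a condition $d_1d_2+d_3<1$ on their Lipschitz constants. Their existence theorem allows any selection. Their main learning results \cite[Theorems 2 and 3]{GHXZ} concern one selection, \textbf{argmax-e}, which is uniform over the optimal actions. The algorithms solve $\Omega(\ln(1/\epsilon)/(\epsilon\phi(\epsilon)))$ Markov decision processes (MDPs), where $\phi(\epsilon)$ is the smallest action gap over an $\epsilon$-net of populations. The assumptions give no lower bound on $\phi(\epsilon)$.

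We first sharpen that result in its own setting. One MDP, the gap at one population, and $O(\ln(1/\epsilon))$ further samples are enough (Theorem \ref{thm:argmax}). The reason is a known degeneracy: a Lipschitz \textbf{argmax-e} selection is constant.

Our main result, Theorem \ref{thm:main}, removes both the gap and the prescribed selection. It allows any unknown selection, which may be only approximately optimal, and it weakens the product condition to contraction of a composite map with factor $\kappa<1$. For every fixed $\lambda\in(\kappa,1)$, our algorithm solves
\[
O(|\cS|\ln|\cA|)^{\,\log_{1/\lambda}(1/\epsilon)+O(1)}
\]
MDPs, each only to the order of the requested accuracy. For interactions through states, the base becomes $O(\ln|\cS|)$ (Theorem \ref{thm:classical}). Theorem \ref{thm:lower} gives matching lower bounds for all randomized algorithms. Theorem \ref{thm:compact} covers compact action spaces without concavity.

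\paragraph{Related works.}
The degeneracy of finitely valued selections was observed by Cui and Koeppl \cite[Theorem 2]{CK}; see also \cite[Remark 3.9]{YCGH}. Most subsequent work therefore makes a known regularized or smoothed response contractive \cite{AKSreg,XYWM,ZKBB,YCGH,ZCD,ASAK}, reaching $\tilde O(\epsilon^{-2})$ samples for the regularized equilibrium \cite{YCGH}. For continuous actions, \cite{AKS} assumes strongly convex costs. In all these settings an accurate Q-function determines the contractive response accurately. Where that is so, those algorithms can be much faster than ours, and several use a weaker simulator. Our results concern games where it is not so. Other approaches assume monotonicity \cite{Perrin}, herding \cite{ZBKG}, or a model class of low complexity \cite{HYH}. General Lipschitz games are PPAD-complete \cite{YGH}.

Query-efficient algorithms for contractions \cite{CLY,HLSW} evaluate the map, which our learner cannot do. The same holds for \cite{SF}, where boosting shrinks a search region geometrically. In \cite{VX} the whole correspondence is a Hausdorff contraction, whereas here only a hidden selection is contractive. The maximum-entropy step in our recursion comes from totally corrective boosting \cite{WLR}. Our lower bound reveals random secrets one at a time, a device from oracle lower bounds in optimization \cite{NY,WS}.

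\paragraph{Notations.}
Write $[N]=\{1,\dots,N\}$ and $\lceil t\rceil_+=\max\{0,\lceil t\rceil\}$. For a metric space $(\mathcal X,d)$, let $\cP(\mathcal X)$ be its probability measures, with the Wasserstein distance $W_1$. For finite $\mathcal X$, Kantorovich duality shows that $W_1(\nu,\nu')$ is a norm of $\nu-\nu'$, with unit ball
\begin{equation}\label{eq:ball}
\operatorname{conv}\{(\delta_x-\delta_y)/d(x,y):x\neq y\}.
\end{equation}

\section{Framework of General MFG (GMFG)}

\subsection{Background}
Until Section \ref{sec:compact}, the state space $\cS$ and the action space $\cA$ are finite metric spaces, with $|\cA|\geq2$. Give $\cS\times\cA$ the sum metric, and let $D_0$ be its diameter. (The upper bounds hold equally for the Euclidean product metric.) The set $\Pi$ of policies $\pi:\cS\to\cP(\cA)$ carries the distance $D(\pi,\pi')=\max_sW_1(\pi(s),\pi'(s))$.

A population $\cL\in\cP(\cS\times\cA)$ defines an MDP with transitions $P(\cdot|s,a,\cL)$, random rewards $r(s,a,\cL)\in[0,R_{\max}]$ and discount $\gamma\in(0,1)$. Its optimal value functions are $Q^\star_\cL$ and $V^\star_\cL$. If $\mu$ is the state marginal of $\cL$, the population update is
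\[
\Gamma_2(\pi,\cL)(s',a')=\pi(a'|s')\sum_{s,a}\mu(s)\pi(a|s)P(s'|s,a,\cL).
\]
A stationary Nash equilibrium (NE) is a pair $(\pi,\cL)$ with $\pi$ optimal at $\cL$ and $\Gamma_2(\pi,\cL)=\cL$. Call $\pi$ \emph{$\tau$-greedy at $\cL$} if
\[
\sum_a\pi(a|s)Q^\star_\cL(s,a)\geq V^\star_\cL(s)-\tau\qquad\text{for all }s.
\]
Such a policy loses at most $\tau/(1-\gamma)$ in value from every state. Conversely, a policy that loses at most $\tau$ is $\tau$-greedy.

\paragraph{Simulator oracle.}
We use the oracle of \cite{GHXZ}. On input $(s,\pi,\cL)$ it returns a sampled reward, a sampled next state, and $\Gamma_2(\pi,\cL)$. Each call counts as one sample.

Throughout, \textit{Alg} is a single-agent algorithm with a value-based guarantee: for any $\cL$, it uses $T(\alpha,\delta)$ samples and returns $\hat Q$ with $\|\hat Q-Q^\star_\cL\|_\infty\leq\alpha$ with probability at least $1-2\delta$. Policy-based algorithms qualify after a policy evaluation step \cite[Lemma 3]{GHXZ}. For fixed $\gamma$ and $R_{\max}$, solving the empirical MDP gives $T(\alpha,\delta)=O(|\cS||\cA|\alpha^{-2}\ln(|\cS||\cA|/\delta))$; see \cite{AMK}.

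\subsection{Contractive selections}

\begin{assumption}\label{as:1}
There is a $d_1$-Lipschitz map $\Gamma_1:\cP(\cS\times\cA)\to\Pi$ such that $\Gamma_1(\cL)$ is $\tau$-greedy at $\cL$ for every $\cL$.
\end{assumption}

\begin{assumption}\label{as:2}
There are $d_2>0$ and $d_3\in[0,1)$ such that, for all $\pi,\pi',\cL,\cL'$,
\[
W_1(\Gamma_2(\pi,\cL),\Gamma_2(\pi',\cL'))\leq d_2D(\pi,\pi')+d_3W_1(\cL,\cL').
\]
\end{assumption}

Under Assumption \ref{as:2}, the map $\Gamma_2(\pi,\cdot)$ has a unique fixed point $\Lambda(\pi)$. Let $\Lambda_n(\pi)$ be its $n$-th iterate from a fixed $\cL_0$, which costs $n$ samples. Then
\begin{equation}\label{eq:Lambda}
W_1(\Lambda_n(\pi),\Lambda(\pi))\leq d_3^nD_0,\qquad
W_1(\Lambda(\pi),\Lambda(\pi'))\leq\frac{d_2}{1-d_3}D(\pi,\pi').
\end{equation}

\begin{assumption}\label{as:3}
The map $\Gamma_1\circ\Lambda:\Pi\to\Pi$ is $\kappa$-Lipschitz for some $\kappa<1$.
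\end{assumption}

The learner knows these constants but does not know $\Gamma_1$. By \eqref{eq:Lambda}, the hypotheses of \cite{GHXZ} imply all three assumptions, with $\tau=0$ and $\kappa=d_1d_2/(1-d_3)$.

\begin{definition}[Approximate stationary NE]
A pair $(\pi,\cL)$ is an \emph{$(\alpha,\epsilon)$-NE} if $\pi$ is $\alpha$-greedy at $\cL$ and $W_1(\cL,\Lambda(\pi))\leq\epsilon$.
\end{definition}

This is a discounted version of \cite[Definition 1]{ZBKG}, and the $(0,0)$-NEs are exactly the stationary NEs. One cannot ask instead for the fixed point of an unknown selection. For instance, if all rewards vanish, every constant map is an admissible selection for the same game.

\subsection{Examples}

\paragraph{Production on a grid.}
Let $\cA=\{0,h,2h,\dots,1\}$, and let the next state have a fixed law, so that $d_2=1$ and $d_3=0$. Take
\[
r(s,a,\cL)=1-|a-a_s(\cL)|\,u(s,a,\cL),
\]
where the ideal levels $a_s(\cL)\in[0,1]$ are $\kappa$-Lipschitz and $u$ is any function with values in $[0,1]$. Round $a_s(\cL)$ randomly to its neighboring grid points, preserving the mean. This rounding is an isometry into $(\cP(\cA),W_1)$, so the assumptions hold with $d_1=\kappa$ and $\tau=h$. The factor $u$ can make distant actions optimal or nearly so, and neither \textbf{argmax-e} nor a softmax need be contractive.

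\paragraph{Smoothed responses.}
The Boltzmann policy with inverse temperature $c$ is $(\ln|\cA|)/c$-greedy. The optimal policy for a regularizer with values in $[0,\omega]$ is $\omega/(1-\gamma)$-greedy. Either may serve as $\Gamma_1$, and the learner need not know which smoothing is contractive.

\section{Fixed-point algorithm and amplification techniques}

\subsection{The argmax-e selection and its issue}

\begin{theorem}[Complexity for argmax-e]\label{thm:argmax}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\Gamma_1$ the \textbf{\upshape argmax-e} selection. Let $\cL^\star$ be the fixed point of $\cL\mapsto\Gamma_2(\Gamma_1(\cL),\cL)$. Suppose $\phi_0>0$ is a known lower bound on the positive values of $V^\star_{\cL_0}(s)-Q^\star_{\cL_0}(s,a)$. Then
\[
T(\phi_0/5,\delta)+\left\lceil\frac{\ln(D_0/\epsilon)}{1-d_3}\right\rceil_+
\]
samples suffice to find, with probability at least $1-2\delta$, the exact policy $\Gamma_1(\cL^\star)$ and a population $\cL$ with $W_1(\cL,\cL^\star)\leq\epsilon$.
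\end{theorem}

\begin{proof}
As in \cite{CK}, $\Gamma_1$ is continuous with finite range on a connected set, so it equals a constant $\pi^\star$. Hence $\cL^\star=\Lambda(\pi^\star)$. Run \textit{Alg} at $\cL_0$ with accuracy $\phi_0/5$. The estimated gap $\max_{a'}\hat Q(s,a')-\hat Q(s,a)$ is at most $2\phi_0/5$ for optimal actions and at least $3\phi_0/5$ for the others. This identifies $\pi^\star$. Return $\Lambda_n(\pi^\star)$, with $n$ the second term in the bound, and apply \eqref{eq:Lambda}.
\end{proof}

Taking $\cL_0$ in the net of \cite{GHXZ} allows $\phi_0=\phi(\epsilon)$, so this improves their Theorems 2 and 3 under the stated hypotheses. It also shows that those hypotheses exclude any reaction of the optimal policy to the population.

For a general selection, fixed-point iteration cannot be carried out, because $\hat Q$ does not locate $\Gamma_1(\cL)$. It gives only the polytope
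\[
G(\hat Q)=\Big\{\pi\in\Pi:\sum_a\pi(a|s)\hat Q(s,a)\geq\max_a\hat Q(s,a)-\tau-\alpha/2\ \text{ for all }s\Big\}.
\]
If $\|\hat Q-Q^\star_\cL\|_\infty\leq\alpha/4$, then
\begin{equation}\label{eq:sandwich}
\{\tau\text{-greedy policies at }\cL\}\subseteq G(\hat Q)\subseteq\{(\tau+\alpha)\text{-greedy policies at }\cL\}.
\end{equation}

\subsection{Restoring progress}
A policy that fails an equilibrium test is separated from its hidden response, though only by a small margin. Contraction lets us combine several such separations into one with a larger margin. Since margins cannot exceed the diameter, some test must eventually succeed.

Let $X$ be a compact convex set in a finite-dimensional affine space, with a norm whose unit ball is $\operatorname{conv}\{u_1,\dots,u_J\}$. Fix $\lambda\in(\kappa,1)$ and $\rho_0>0$, and put
\[
\sigma=(\lambda-\kappa)/2,\qquad\rho_j=\rho_0\lambda^{-j}.
\]
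Let $f:X\to X$ be an unknown map with
\begin{equation}\label{eq:almost}
\|f(x)-f(y)\|\leq\kappa\|x-y\|+\sigma\rho_0\qquad(x,y\in X).
\end{equation}
A \emph{$\rho$-cut at $x$} is a compact convex set $C\subseteq X$ with $f(x)\in C$ and $\dist(x,C)>\rho$. Suppose that a procedure $\Cut_0(x)$ either stops the entire computation or returns a $\rho_0$-cut at $x$. Algorithm \ref{alg:cut} defines $\Cut_j$ for $j\geq1$.

\begin{algorithm}[h]
\caption{$\Cut_j(z)$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $C=X$.
\WHILE{$\dist(z,C)\leq\rho_j$}
\STATE Let $p\in\cP([J])$ maximize entropy subject to $x:=z+\rho_j\sum_ip_iu_i\in C$.
\STATE Obtain $C'=\Cut_{j-1}(x)$.
\STATE Choose $v$ of dual norm one with $\langle v,y-x\rangle\geq\rho_{j-1}$ for all $y\in C'$.
\STATE Replace $C$ by $\{y\in C:\langle v,y-x\rangle\geq\sigma\rho_j\}$.
\ENDWHILE
\STATE Return $C$.
\end{algorithmic}
\end{algorithm}

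\begin{lemma}[Amplification]\label{lem:amp}
Let $k=\lceil\log_{1/\lambda}(\diam(X)/\rho_0)\rceil_+$. Suppose that every set returned by $\Cut_0$ is a $\rho_0$-cut at its input. Then a run of $\Cut_k$ starts at most
\[
\left(1+\frac{8\ln J}{(\lambda-\kappa)^2}\right)^k
\]
calls to $\Cut_0$, and the last one stops the computation.
\end{lemma}

\section{RL Algorithms for stationary GMFGs}

\subsection{GMF-C: learning by cuts}
For tolerances $\alpha,\epsilon,\delta>0$ and $\lambda\in(\kappa,1)$, set
\begin{equation}\label{eq:param}
\rho_0=\frac{(1-d_3)\epsilon}{2d_2},\qquad
k=\left\lceil\log_{1/\lambda}\frac{\diam(\cA)}{\rho_0}\right\rceil_+,\qquad
K=\left(1+\frac{16|\cS|\ln|\cA|}{(\lambda-\kappa)^2}\right)^k,
\end{equation}
and
\[
n_0=\left\lceil\frac1{1-d_3}\ln\Big(D_0\max\Big\{\frac2\epsilon,\frac{4d_1}{\sigma\rho_0}\Big\}\Big)\right\rceil_+.
\]

\begin{algorithm}[h]
\caption{\textbf{GMF-C}(\textit{Alg})}\label{alg:gmf}
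Run $\Cut_k$ on $X=(\Pi,D)$ from any policy, allowing at most $K$ calls to the following procedure $\Cut_0(\pi)$.
\begin{algorithmic}[1]
\STATE Compute $\cL=\Lambda_{n_0}(\pi)$.
\STATE Apply \textit{Alg} at $\cL$ with $T(\alpha/4,\delta/K)$ fresh samples to obtain $\hat Q$.
\STATE If some $\pi'\in G(\hat Q)$ has $D(\pi,\pi')\leq\rho_0$, stop and output $(\pi',\cL)$.
\STATE Otherwise return $G(\hat Q)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence and complexity of GMF-C]\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3}, GMF-C outputs a $(\tau+\alpha,\epsilon)$-NE with probability at least $1-2\delta$. It calls \textit{Alg} at most $K$ times, and its total number of samples is at most
\[
K\big(T(\alpha/4,\delta/K)+n_0\big).
\]
\end{theorem}

No action gap appears, and rewards need not be continuous in $\cL$. The constant $d_1$ enters only through a logarithm. For comparison, searching an $\epsilon$-net of $\Pi$ takes a number of tests exponential in $|\cS||\cA|$.

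\subsection{Interactions through states}
Suppose now that $|\cS|\geq2$ and that rewards and transitions depend on $\cL$ only through its state marginal $\mu$. Write $\Phi(\pi,\mu)=\sum_{s,a}\mu(s)\pi(a|s)P(\cdot|s,a,\mu)$. The next result does not need Assumptions \ref{as:1}--\ref{as:3}.

\begin{theorem}[Complexity for classical MFGs]\label{thm:classical}
Suppose there are policies $\pi_\mu$, each $\tau$-greedy at $\mu$, such that $\mu\mapsto\Phi(\pi_\mu,\mu)$ is $\kappa$-Lipschitz in $W_1$ with $\kappa<1$. For $\lambda\in(\kappa,1)$, let
\[
K'=\left(1+\frac{16\ln|\cS|}{(\lambda-\kappa)^2}\right)^{\lceil\log_{1/\lambda}(\diam(\cS)/\epsilon)\rceil_+}.
\]
Then $K'(T(\alpha/4,\delta/K')+|\cS||\cA|)$ samples suffice to find, with probability at least $1-2\delta$, a pair $(\pi,\mu)$ such that
\begin{equation}\label{eq:classical}
\pi\text{ is }(\tau+\alpha)\text{-greedy at }\mu,\qquad W_1(\mu,\Phi(\pi,\mu))\leq\epsilon.
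\end{equation}
\end{theorem}

For these games, the condition of \cite{GHXZ} implies the hypothesis with $\kappa=d_1d_2+d_3$: take $\pi_\mu=\Gamma_1(\mu\otimes\delta_{a_0})$ for a fixed action $a_0$. With all other parameters fixed, the sample size is $|\cS||\cA|$ times a polylogarithmic factor.

\subsection{Lower bounds}
The exponential dependence on the number $k$ of scales cannot be avoided.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\theta<\kappa<1$. There is $c=c(\theta,\kappa)>0$ such that, for all positive integers $k,b,m$ with $2^{m-1}\geq2k\ln(4bm)$, the following families of games exist. All have $\tau=0$, $\diam(\cA)\leq1$, and deterministic rewards in $[0,1]$ that are continuous in the population.
\begin{enumerate}
\item[(a)] Games with $|\cS|=kb$ and $\ln|\cA|\leq m/c$, satisfying Assumptions \ref{as:1}--\ref{as:3} with $d_2=1$ and $d_3=0$. Here $\epsilon=c\theta^k/|\cS|$.
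\item[(b)] If $b=1$ and $\theta<\kappa/(1+\kappa)$: games with $|\cS|=1$ and $\ln|\cA|\leq km/c$, satisfying Assumptions \ref{as:1} and \ref{as:2} with $d_1=\kappa$, $d_2=1$ and $d_3=0$. Here $\epsilon=c\theta^k$.
\item[(c)] Under the conditions of (b): games with $\ln|\cS|=\ln|\cA|\leq km/c$, satisfying the hypothesis of Theorem \ref{thm:classical}. Here $\epsilon=c\theta^k$.
\end{enumerate}
For each family, take any randomized algorithm that calls the simulator at fewer than $(bm)^k$ distinct populations. On some game of the family, it outputs a $(c,\epsilon)$-NE with probability at most $1/8$. In case (c), the required output is instead a pair satisfying \eqref{eq:classical} with $\alpha=c$.
\end{theorem}

\begin{remark}[Sharpness]
(1) In (a), take $b=\lceil e^{\sqrt k}\rceil$ and $m=\lceil\sqrt k\rceil$, and let $k\to\infty$ with $\gamma$ fixed. By Theorems \ref{thm:main} and \ref{thm:lower}, the minimax number $T^\star$ of samples for these parameters, at success probability $1/2$, satisfies
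\[
\frac{1-o(1)}{\ln(1/\theta)}\leq\frac{\ln T^\star}{\ln(|\cS|\ln|\cA|)\,\ln(1/\epsilon)}\leq\frac{1+o(1)}{\ln(1/\lambda)}.
\]
Both $\theta$ and $\lambda$ can be arbitrarily close to $\kappa$, so the leading constant in the exponent is optimal. Moreover $T^\star\geq e^{k^{3/2}}$, while $|\cS||\cA|/\epsilon=e^{O(k)}$. Thus no polynomial bound holds under Assumptions \ref{as:1}--\ref{as:3}.

(2) For large $k$ and $m\geq k^2$, parts (b) and (c) give $(\ln|\cA|)^{\Omega(\ln(1/\epsilon))}$ and $(\ln|\cS|)^{\Omega(\ln(1/\epsilon))}$. These match Theorem \ref{thm:main} with one state, and Theorem \ref{thm:classical}, up to a constant in the exponent. Family (b) satisfies the stronger condition $d_1d_2+d_3<1$. We do not determine whether the factor $|\cS|$ in the base is needed under that stronger condition.
\end{remark}

\section{Proof of the main results}

\subsection{Proof of Lemma \ref{lem:amp}}
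We show by induction that any set returned by $\Cut_j(z)$ is a $\rho_j$-cut at $z$. In a pass of the loop, $C'$ is a $\rho_{j-1}$-cut at $x$, so $v$ exists by the separation theorem. Since $f(x)\in C'$ and $\|x-z\|\leq\rho_j$, inequality \eqref{eq:almost} gives
\[
\langle v,f(z)-x\rangle\geq\rho_{j-1}-\kappa\rho_j-\sigma\rho_0\geq(\lambda-\kappa-\sigma)\rho_j=\sigma\rho_j.
\]
Hence $f(z)$ is never removed from $C$. When the loop ends, $\dist(z,C)>\rho_j$, which completes the induction.

Next consider two consecutive passes, with weights $p,p'$ and points $x,x'$. The point $x'$ satisfies the constraint added in the first pass, so
\[
\sigma\rho_j\leq\langle v,x'-x\rangle\leq\|x'-x\|\leq\rho_j\|p'-p\|_1.
\]
Entropy is $1$-strongly concave in $\ell_1$ by Pinsker's inequality, and $p$ maximizes it over a convex set containing $p'$. The entropy therefore drops by at least $\sigma^2/2$. It lies in $[0,\ln J]$, so each call starts at most $1+2\sigma^{-2}\ln J$ passes. Multiplying over the $k$ levels gives the stated bound.

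Finally, $\rho_k\geq\diam(X)$, so no $\rho_k$-cut exists. The run of $\Cut_k$ is finite and cannot return a set. Hence it is stopped by $\Cut_0$. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:classical}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $f=\Gamma_1\circ\Lambda_{n_0}$. By Assumptions \ref{as:1} and \ref{as:3}, \eqref{eq:Lambda}, and the choice of $n_0$,
\begin{equation}\label{eq:slack}
D(f(\pi),f(\pi'))\leq\kappa D(\pi,\pi')+2d_1d_3^{n_0}D_0\leq\kappa D(\pi,\pi')+\sigma\rho_0/2.
\end{equation}
Thus \eqref{eq:almost} holds. The unit ball of $D$ is a product of $|\cS|$ balls of the form \eqref{eq:ball}, so we may take $\ln J\leq2|\cS|\ln|\cA|$. Also $\diam(\Pi)=\diam(\cA)$.

Given the past, each call of \textit{Alg} is inaccurate with probability at most $2\delta/K$. Hence all calls made are accurate with probability at least $1-2\delta$. On this event, \eqref{eq:sandwich} gives $f(\pi)\in G(\hat Q)$, so every set returned by $\Cut_0(\pi)$ is a $\rho_0$-cut. By Lemma \ref{lem:amp}, the algorithm outputs a pair $(\pi',\cL)$ within $K$ calls.

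By \eqref{eq:sandwich}, $\pi'$ is $(\tau+\alpha)$-greedy at $\cL$. If $\pi$ is the input of the last call, then
\[
W_1(\cL,\Lambda(\pi'))\leq d_3^{n_0}D_0+\frac{d_2}{1-d_3}D(\pi,\pi')\leq\epsilon.
\]
Each call costs $T(\alpha/4,\delta/K)+n_0$ samples.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
Apply Lemma \ref{lem:amp} with $X=(\cP(\cS),W_1)$, $f(\mu)=\Phi(\pi_\mu,\mu)$ and $\rho_0=\epsilon$. By \eqref{eq:ball}, $J\leq|\cS|^2$.

The procedure $\Cut_0(\mu)$ first obtains $\hat Q$ with $T(\alpha/4,\delta/K')$ samples. The map $\Phi(\cdot,\mu)$ is affine on $\Pi$, which has dimension $|\cS|(|\cA|-1)$, so at most $|\cS||\cA|$ simulator calls determine it. If some $\pi\in G(\hat Q)$ has $W_1(\mu,\Phi(\pi,\mu))\leq\epsilon$, stop and output $(\pi,\mu)$. Otherwise return the polytope $\Phi(G(\hat Q),\mu)$.

When $\hat Q$ is accurate, \eqref{eq:sandwich} shows that the output satisfies \eqref{eq:classical} in the first case, and that the polytope is an $\epsilon$-cut in the second. Allow at most $K'$ calls and use the same union bound.
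\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
The games encode a counter with $k$ digits in base $M=bm$. A digit can advance only after all later digits have run through their values, and each advance draws new secrets for the later digits. Digit $j$ occupies distances of order $\theta^j$, which makes this resetting contractive.

\paragraph{Profiles and words.}
Let $\eta=4q\leq1/10$, where $1/q$ is an integer. Choose $q$ so small that
\begin{equation}\label{eq:eta}
\frac{\theta}{1-6\eta}+\eta\leq\kappa,
\qquad\text{and also}\qquad
\frac{\theta}{(1-\theta)(1-6\eta)}+\eta\leq\kappa\quad\text{if }\theta<\frac\kappa{1+\kappa}.
\end{equation}
Put $c=\eta/16$, $\xi=q^m$ and $N=\xi^{-3}$.

A \emph{slot} is a pair $(j,i)\in[k]\times[b]$. A \emph{profile} $x$ assigns to each slot a distribution $x_{ji}$ on the symbols $\{0\}\cup[N]$. In this subsection, $\|\cdot\|_1$ sums over $[N]$ only, omitting the symbol $0$. For two profiles, write $\Delta_j=\max_i\|x_{ji}-x'_{ji}\|_1$.

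Order the words over $[M]$ of length at most $k$ lexicographically, with each word preceding its extensions. Let $w^-$ be the predecessor of a nonempty word $w$. The last word is $M\cdots M$, of length $k$.

Consider a word $w=vt$ of length $j$, with last letter $t=(i-1)m+l$ and $l\in[m]$. It belongs to slot $(j,i)$, and we write $x_w=x_{ji}$. Draw sets $U_w$ in the order of the words, as follows. If $l=1$, then $U_w$ is a uniformly random subset of $[N]$ of relative size $q$. If $l>1$, it is a uniformly random subset of $U_{v(t-1)}$ of relative size $q$. Thus $|U_w|=q^lN\geq\xi^{-2}$.

\paragraph{Penalties.}
Let $\clip(t)=\min\{1,\max\{0,t\}\}$. For a nonempty word $w$, define the following functions of $x$:
\[
\ell_w=\max\Big\{\eta,\sum_{a\in U_w}\min\{x_w(a),2\xi\}\Big\},\qquad
g_w=\clip(\ell_w/\eta-1),\qquad
y_w=2\ell_w-\|x_w\|_1.
\]
Say that $x$ \emph{hits} $w$ if $\ell_w(x)>\eta$. Set $g_\emptyset=e_\emptyset=1$, and
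\[
e_{vt}=\min\{e_v,\,y_{v1},\dots,y_{vt},\,-y_{v(t+1)}\},
\]
where the last entry is omitted if $t=M$. A value of $e_v$ near one means that the leading digits of the counter read $v$. Put
\[
\beta_v=\clip\Big(\frac{e_v-1+6\eta}{\eta}\Big),\qquad\psi_v=\clip\Big(\frac{e_v}{1-6\eta}\Big).
\]
Note that $\beta_v>0$ implies $\psi_v=1$.

The penalty $\chi_{ji}(a,x)\in[0,1]$ of symbol $a$ in slot $(j,i)$ is defined as follows. For $a=0$, it is the largest $\beta_v$ over words $v$ of length $j-1$. For $a\in[N]$, it is the maximum of $\clip(x_{ji}(a)/\xi-1)$ and of the numbers
\begin{equation}\label{eq:rule}
\beta_v\max\{g_w,g_{w^-}\},\qquad w=vt\text{ a word of slot }(j,i)\text{ with }a\notin U_w.
\end{equation}
All penalties are continuous in $x$.

\begin{lemma}[A hidden selection]\label{lem:sel}
There is a map $F$ from profiles to profiles such that $F_{ji}(x)$ is supported on symbols with $\chi_{ji}(\cdot,x)=0$, and
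\[
\|F_{ji}(x)-F_{ji}(x')\|_1\leq\frac{\max_{j'<j}\Delta_{j'}}{1-6\eta}+\eta\Delta_j.
\]
Here the empty maximum is zero.
\end{lemma}

\begin{proof}
Write $\bar\Delta=\max_{j'<j}\Delta_{j'}$. The functions $t\mapsto2\min\{t,2\xi\}-t$ and $t\mapsto-t$ are $1$-Lipschitz, so $y_w$ is $1$-Lipschitz in $x_w$. Hence $|e_v(x)-e_v(x')|\leq\bar\Delta$ for words $v$ of length $j-1$.

Let $v\neq v'$ have length $j-1$. Let $u$ be their longest common prefix, and suppose without loss of generality that their next letters are $t<t'$. Then $e_v\leq-y_{u(t+1)}$ and $e_{v'}\leq y_{u(t+1)}$, so
\begin{equation}\label{eq:apart}
e_v(x)+e_{v'}(x')\leq\bar\Delta.
\end{equation}
Taking $x'=x$ shows that at most one word of each length has $\psi_v(x)>0$.

Among the sets $U_{vt}$ of slot $(j,i)$, the one with $t=im$ is contained in all the others. Let $\nu_{vi}(x)$ be the distribution on this set with weights proportional to $(1-x_{ji}(a)/\xi)^+$. The total weight is at least $\xi^{-2}-\xi^{-1}\geq\xi^{-2}/2$, so
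\begin{equation}\label{eq:nu}
\|\nu_{vi}(x)-\nu_{vi}(x')\|_1\leq\frac{2\xi^{-1}\Delta_j}{\xi^{-2}/2}=4\xi\Delta_j\leq\eta\Delta_j.
\end{equation}
Define $F_{ji}(x)=\sum_v\psi_v(x)\nu_{vi}(x)$ on $[N]$, summing over words of length $j-1$, and put the remaining mass on $0$.

If one word $v$ accounts for all nonzero terms at both $x$ and $x'$, the claimed inequality follows from \eqref{eq:nu} and $|\psi_v(x)-\psi_v(x')|\leq\bar\Delta/(1-6\eta)$. Otherwise the nonzero terms belong to different words $v,v'$. The distance is then at most $\psi_v(x)+\psi_{v'}(x')$, and \eqref{eq:apart} applies.

If $F_{ji}(x)$ charges $0$, then no $\psi_v$ equals one, so all $\beta_v$ vanish and the symbol $0$ has no penalty. If it charges $a\in[N]$, then $x_{ji}(a)<\xi$. Moreover, $a$ lies in every set $U_{vt}$ of this slot for the unique $v$ with $\psi_v>0$, and $\beta_{v'}=0$ for all other $v'$. Hence $a$ has no penalty.
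\end{proof}

\begin{lemma}[Solutions finish the count]\label{lem:sound}
Suppose that, in every slot, $x_{ji}$ gives mass at most $\eta$ to the symbols with $\chi_{ji}(\cdot,x)=1$. Then $x$ hits the last word.
\end{lemma}

\begin{proof}
Call $w$ \emph{enforced} if $\max\{g_w,g_{w^-}\}=1$. Starting from the empty word, we extend a word $v$ one letter at a time, keeping $e_v\geq1-5\eta$ and $g_v=1$.

Suppose $v$ has these properties and has length $j-1<k$. Then $\beta_v=1$, so $\|x_{ji}\|_1\geq1-\eta$ for every $i$. The word $v1$ is enforced, because its predecessor is $v$. Let $t$ be the largest letter such that $v1,\dots,vt$ are all enforced.

For each of these words $w$, penalty one is given to the symbol $0$, to every symbol outside $U_w$, and to every $a\in[N]$ with $x_w(a)\geq2\xi$. Hence $\ell_w\geq1-\eta$, which gives $y_w\geq1-2\eta$ and $g_w=1$. If $t<M$, the word $u=v(t+1)$ is not enforced. Then $\ell_u<2\eta$, and so $-y_u\geq1-5\eta$. Thus $vt$ again has both properties.

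This produces a word $w=t_1\cdots t_k$ with $g_w=1$. If it is not the last word, take the largest $j$ with $t_j<M$. The word $t_1\cdots t_{j-1}(t_j+1)$ has predecessor $w$ and is therefore enforced. This contradicts the choice of $t_j$.
\end{proof}

\begin{lemma}[The count cannot be skipped]\label{lem:hide}
Suppose a randomized algorithm adaptively queries at most $M^k$ profiles, and receives all penalties at each. The probability that some query hits the last word is at most $1/8$.
\end{lemma}

\begin{proof}
List the nonempty words in order as $w_1,w_2,\dots$. Their number is between $M^k$ and $2M^k$. Fix the random seed of the algorithm. Consider a modified run in which the $n$-th query is answered with $\ell_{w_{n'}}$ replaced by $\eta$ for all $n'\geq n$.

In that answer, the terms \eqref{eq:rule} for $w_{n'}$ with $n'>n$ vanish. The answer is therefore determined by the query and $U_{w_1},\dots,U_{w_n}$. By induction, the $n$-th query $x$ is determined by $U_{w_1},\dots,U_{w_{n-1}}$.

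Take $w=w_{n'}$ with $n'\geq n$, and condition on all sets drawn before $U_w$. Then
\[
Z=\frac1{2\xi}\sum_{a\in U_w}\min\{x_w(a),2\xi\}
\]
is the sum of a sample drawn without replacement from numbers in $[0,1]$, and $\mathbb EZ\leq q/(2\xi)$. The expectation of a continuous convex function of such a sum is at most its value under sampling with replacement \cite[Theorem 4]{Hoeffding}. Together with $e^t\leq1+(e-1)t$ on $[0,1]$, this gives
\[
\mathbb Ee^Z\leq e^{(e-1)\mathbb EZ}\leq e^{q/\xi}.
\]
The profile hits $w$ exactly when $Z>2q/\xi$. By Markov's inequality, this has probability at most
\[
e^{-q/\xi}\leq e^{-2^{m-1}}\leq(4M)^{-2k}.
\]
There are at most $2M^{2k}$ pairs $(n,n')$, so the probability of any such hit is at most $1/8$. If none occurs, the modified run coincides with the real run, and no query hits the last word.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
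Each family is indexed by the sets $(U_w)$, which affect only the rewards.

\emph{(a)} Let $\cS$ be the set of slots with the discrete metric, and let the next state be uniform. Then $\Gamma_2(\pi,\cL)=\Lambda(\pi)=\mathrm{Unif}\otimes\pi$, so $d_2=1$ and $d_3=0$.

Let $\cA$ be a star with a center and leaves $(j,a)\in[k]\times[N]$, where the edge to $(j,a)$ has length $\theta^j/2$. Since $2k\leq2^m$, we have $\ln|\cA|\leq m+3m\ln(1/q)\leq m/c$. On a star, $W_1$ is the sum over leaves of the edge length times the absolute difference in mass.

At state $(j,i)$, read the action $(j,a)$ as the symbol $a$, and every other action as $0$. Given $\cL$, put $z_{ji}(a)=|\cS|\,\cL((j,i),(j,a))$. Let $x_{ji}(\cL)=z_{ji}/\max\{1,\|z_{ji}\|_1\}$ on $[N]$, with the remaining mass on $0$. The reward of an action is one minus the penalty of its symbol at $x(\cL)$.

Transitions do not depend on actions, and by Lemma \ref{lem:sel} some symbol has no penalty. Hence $V^\star_\cL(s)-Q^\star_\cL(s,a)$ equals the penalty. Define $\Gamma_1(\cL)$ by $F(x(\cL))$, playing the center for the symbol $0$. This selection is optimal, and it is Lipschitz with a constant independent of the sets. For the profiles of $\Lambda(\pi)$ and $\Lambda(\pi')$, we have $\theta^j\Delta_j/2\leq D(\pi,\pi')$. Lemma \ref{lem:sel} and \eqref{eq:eta} therefore give
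\[
D(\Gamma_1(\Lambda(\pi)),\Gamma_1(\Lambda(\pi')))\leq\Big(\frac\theta{1-6\eta}+\eta\Big)D(\pi,\pi')\leq\kappa D(\pi,\pi').
\]

Now let $(\pi,\cL)$ be a $(c,\epsilon)$-NE. In each slot, $\pi$ gives mass at most $c$ to the symbols of penalty one at $x(\cL)$. Distinct points of $\cS\times\cA$ are at least $\theta^k/2$ apart, so
\[
\sum_{s,a}|\cL(s,a)-\Lambda(\pi)(s,a)|\leq4\epsilon\theta^{-k}=4c/|\cS|.
\]
Thus $\|z_{ji}-x_{ji}(\Lambda(\pi))\|_1\leq4c$, and normalization moves $z_{ji}$ by at most another $4c$. It follows that $x_{ji}(\cL)$ gives mass at most $9c\leq\eta$ to the symbols of penalty one. By Lemma \ref{lem:sound}, $x(\cL)$ hits the last word.

All simulator calls at one population can be answered from one profile query. Count the output as one more query. By Lemma \ref{lem:hide}, the success probability averaged over the sets is at most $1/8$. It is therefore at most $1/8$ for some game.

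\emph{(b)} Take one state and $\cA=(\{0\}\cup[N])^k$. The distance is the sum over coordinates $j$ of the star metric with center $0$ and edges of length $\theta^j/2$. Then $\ln|\cA|\leq km/c$, and $\diam(\cA)\leq1$ because $\theta<1/2$. Also $\Gamma_2(\pi,\cL)=\pi$.

Let $x_{j1}(\cL)$ be the $j$-th marginal of $\cL$, and let the reward be $1-\max_j\chi_{j1}(a_j,x(\cL))$. The product measure $\Gamma_1(\cL)=\bigotimes_jF_{j1}(x(\cL))$ is optimal. We have $W_1(\cL,\cL')\geq\sum_j\theta^j\Delta_j/2$, with equality for product measures. Moreover,
\[
\sum_j\theta^j\max_{j'<j}\Delta_{j'}\leq\frac\theta{1-\theta}\sum_j\theta^j\Delta_j.
\]
By Lemma \ref{lem:sel} and \eqref{eq:eta}, $\Gamma_1$ is $\kappa$-Lipschitz.

At a $(c,\epsilon)$-NE, each marginal of $\pi$ gives mass at most $c$ to the symbols of penalty one, and $\sum_a|\cL(a)-\pi(a)|\leq4c$. Lemmas \ref{lem:sound} and \ref{lem:hide} apply as in (a).

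\emph{(c)} Let $\cS=\cA$ be the space in (b), and let the next state equal the action. Use the reward in (b), with the profile formed by the marginals of $\mu$. The optimal value is constant across states, so $V^\star-Q^\star$ again equals the largest penalty. Taking $\pi_\mu(s)=\bigotimes_jF_{j1}(x(\mu))$ for every $s$ makes $\mu\mapsto\Phi(\pi_\mu,\mu)$ the contraction in (b). The last paragraph of (b) applies with $\mu$ in place of $\cL$ and $\Phi(\pi,\mu)=\sum_s\mu(s)\pi(s)$ in place of $\pi$.
\end{proof}

\section{Extension: Compact action spaces}\label{sec:compact}
With a continuum of actions, the optimal action may be unique and Lipschitz in $\cL$ while nearly optimal actions lie far from it. Strong convexity rules this out in \cite{AKS}. GMF-C needs no such condition.

\begin{theorem}[GMF-C for compact action spaces]\label{thm:compact}
Let $\cS$ be finite and $\cA$ a compact metric space. Suppose that Assumptions \ref{as:1}--\ref{as:3} hold, and that every $Q^\star_\cL(s,\cdot)$ is $d_4$-Lipschitz, where $d_4>0$. Let $\cA'\subseteq\cA$ be a finite $h$-net with at least two points, where
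\[
h=\min\Big\{\frac{\sigma\rho_0}4,\frac{(1-\gamma)\alpha}{8d_4}\Big\}.
\]
Define $K$ by \eqref{eq:param} with $\cA'$ in place of $\cA$, and let $T$ refer to MDPs on $\cS\times\cA'$. Then $K(T(\alpha/8,\delta/K)+n_0)$ samples suffice to find a $(\tau+2\alpha,\epsilon)$-NE with probability at least $1-2\delta$.
\end{theorem}

\begin{proof}
Run GMF-C on policies supported on $\cA'$, with $\tau+d_4h$ in place of $\tau$ and accuracy $\alpha/8$ for \textit{Alg}. Obtain $f(\pi)$ from $\Gamma_1(\Lambda_{n_0}(\pi))$ by moving each action to a nearest point of $\cA'$, breaking ties in a fixed order. This policy is $(\tau+d_4h)$-greedy. Rounding adds at most $2h\leq\sigma\rho_0/2$ to \eqref{eq:slack}, so \eqref{eq:almost} holds.

Let $Q',V'$ be the optimal value functions of the MDP restricted to $\cA'$. The Bellman equations give $0\leq Q^\star_\cL-Q'\leq\gamma\|V^\star_\cL-V'\|_\infty$ on $\cS\times\cA'$, and hence
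\[
\|V^\star_\cL-V'\|_\infty\leq d_4h+\gamma\|V^\star_\cL-V'\|_\infty.
\]
Both differences are thus at most $\alpha/8$. For an accurate call, $\hat Q$ is within $\alpha/4$ of $Q^\star_\cL$ on $\cS\times\cA'$, and $\max_{a\in\cA'}\hat Q(s,a)$ is within $\alpha/4$ of $V^\star_\cL(s)$. So \eqref{eq:sandwich} holds for policies on $\cA'$, with $\tau+d_4h$ in place of $\tau$. The proof of Theorem \ref{thm:main} now applies, and $d_4h\leq\alpha$.
\end{proof}

For $\cA\subseteq\mathbb R^p$, one can take $\ln|\cA'|=O(p\ln(2+\diam(\cA)/h))$. The number of single-agent calls is then quasi-polynomial in $|\cS|$, $p$, $1/\alpha$ and $1/\epsilon$.

\end{document}
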